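# Concentration Determines the Optimal Error of Local Byzantine-Resilient Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much accuracy a given topology must lose to Byzantine attacks in decentralized stochastic optimization. We consider synchronous undirected networks in which each honest worker gives weight at most $b$ to Byzantine neighbors, and smooth non-convex costs with gradient heterogeneity at most $\delta_{\rm out}$. We study *local* algorithms, which either are anonymous and deterministic, or use a number of rounds independent of the network size. To every symmetric mixing matrix $W$ we attach a concentration constant $\kappa_W(b)$. For rational $W$, consider the networks obtained by expanding its workers into well-connected groups of comparable sizes. We prove that the smallest gradient norm that a local algorithm can guarantee to three quarters of the honest workers on these networks is $\Theta(\kappa_W(b)\delta_{\rm out})$. The constants are absolute, and $W$ need not satisfy any connectivity condition. The lower bound shows that a mixing error survives even when $W$ is doubly stochastic. The upper bound is attained with a new aggregation procedure, iterative inlier scissor (IIS), which uses known bounds on $b$ and on the problem parameters. On a binary tree of $N$ groups the error vanishes for $b=o(1/\log N)$, whereas guarantees based on the spectral gap require $b=O(1/N)$.

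**Index Terms:** Decentralized network, Byzantine attacks, mixing error, concentration of measure, minimax error.

## I. Introduction

In decentralized learning, workers train a common model by exchanging messages with their neighbors. Some neighbors may be Byzantine and send arbitrary messages. When the honest workers hold different data, such attacks leave an error that further training does not remove.

Wu, Chen and Ling [1] traced this error to inaccurate aggregation, to disagreement, and to a *mixing error*, which arises when honest workers are effectively weighted unequally. They recommended aggregation rules with a small contraction constant and a doubly stochastic virtual mixing matrix. Their conditions are sufficient ones. They do not tell us whether the mixing error can really be eliminated, or which property of a topology determines the best achievable accuracy. We answer both questions for local algorithms. The related work is as follows.

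**Upper bounds for robust aggregation.** Let $\lambda$ be the spectral gap of the honest network and $N$ its size. The guarantee for iterative outlier scissor (IOS) in [1] needs $b=O(\lambda/\sqrt N)$. ClippedGossip [2] avoids the factor $\sqrt N$, but its analysis uses an oracle threshold. Gaucher, Dieuleveut and Hendrikx [3] give a practical rule that works for $b=O(\lambda)$, with error $O(\sqrt b/\lambda)$ times the heterogeneity. They measure heterogeneity in mean square, which is a weaker assumption than ours. Exchanging signs of differences, as in total variation methods [4], [5], connects robust consensus to graph cuts. Exact convergence is possible for homogeneous data when the attackers can be identified statistically [6].

**Lower bounds.** The bounds in [2], [3], [7] are proved on specially chosen topologies. In particular, [3] shows that its spectral condition is necessary, up to a constant, on some graphs, and remarks that other graph quantities might allow more attackers on specific networks. We are not aware of earlier matching bounds for each mixing matrix.

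Our contributions are the following.

**C1)** We show that every local algorithm has error $\Omega(\kappa_W(b)\delta_{\rm out})$ on some enlargement of $W$, that is, on a network obtained by expanding workers into groups. This holds for every rational $W$. Against anonymous deterministic algorithms, the attack only duplicates honest messages.

**C2)** We propose IIS and use it to attain error $O(\kappa_W(b)\delta_{\rm out})$ on $W$ and on all its enlargements, for three quarters of the honest workers. The error does not depend on the dimension or on the gradient noise. Under an additional expansion condition, all honest workers agree.

**C3)** We obtain a design guideline that is both necessary and sufficient, up to constants, within this model. We evaluate it on expanders, tori and trees.

The lower bound does not cover protocols that use identifiers and also run longer on larger networks, such as relaying protocols [8].

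## II. Byzantine-Resilient Optimization with Local Algorithms

Let $\mathcal N$ be the set of $N\ge2$ honest workers. Worker $n$ has honest neighbors $\mathcal N_n$ and Byzantine neighbors $\mathcal B_n$, and cannot tell them apart. Each link has a weight $w_{nm}=w_{mn}\ge0$ known to its endpoints. For a known $b\in(0,1]$,

$$\sum_{m\in\mathcal N_n\cup\mathcal B_n}w_{nm}\le1,\qquad \sum_{m\in\mathcal B_n}w_{nm}\le b\qquad(n\in\mathcal N).\tag{1}$$

Let $W$ be the symmetric doubly stochastic $N\times N$ matrix with these off-diagonal entries. It is the virtual mixing matrix of IOS in [1]. Communication is synchronous. Byzantine workers know the whole state of the system, though not future samples, and may send different messages on different links. Missing or malformed messages are replaced by a default value.

Write $\operatorname{avg}_n$ for the average over $\mathcal N$. The goal is to minimize $f=\operatorname{avg}_n f_n$ over $\mathbb R^D$.

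**Assumption 1 (Lower boundedness).** $f(0)-\inf f\le F$.

**Assumption 2 (Smoothness).** Every $\nabla f_n$ is $L$-Lipschitz.

**Assumption 3 (Inner variation).** Stochastic gradients are independently sampled and unbiased, with variance at most $\delta_{\rm in}^2$.

**Assumption 4 (Outer variation).** $\|\nabla f_n(x)-\nabla f(x)\|\le\delta_{\rm out}$ for all $n$ and $x$, where $\delta_{\rm out}>0$.

Since we assume no connectivity, a few honest workers may be cut off from the others. As in almost-everywhere agreement [9], we therefore ask for accuracy at most workers. Let $\mathrm{Err}^k$ be the smallest $t$ such that at least three quarters of the honest workers have $\|\nabla f(x_n^k)\|\le t$. The *learning error* of a run with $K$ iterates is

$$\frac1K\sum_{k=0}^{K-1}\mathbb E[\mathrm{Err}^k].$$

An algorithm that reports a single final model has $K=1$. We measure the gradient norm, whereas [1] measures its square.

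An algorithm can be tailored to one fixed graph. To study a topology, we consider all networks that have its shape. Denote the edge expansion by

$$h=\min_{0<|\mathcal U|\le N/2}\frac1{|\mathcal U|}\sum_{n\in\mathcal U,\ m\in\mathcal N\setminus\mathcal U}w_{nm}.$$

**Definition 1 (Enlargement).** A network satisfying (1) is an *enlargement* of $W$ if its $N^+$ honest workers can be partitioned into groups $V_n$, $n\in\mathcal N$, such that:

- the group sizes differ by a factor of at most $2$;
- for $n\ne m$, all workers of $V_n$ have the same total weight to $V_m$, and this weight lies in $[w_{nm}/8,\,w_{nm}]$;
- every group with more than one worker has edge expansion at least $1/16$ through its internal links.

In particular, $W$ is an enlargement of itself.

**Definition 2 (Local algorithm).** An algorithm, which may be told $W$, $N^+$ and all the parameters above, is *local* if it is of one of two kinds.

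- *Anonymous.* All workers run the same program, with no identifiers and no randomness besides the gradient oracle. The record of a link consists of its weight and the messages exchanged on it. A worker's actions depend only on its oracle answers and on the multiset of its link records. The message sent on a link may also depend on the record of that link. The number of rounds is unrestricted.
- *Size-independent.* Workers may use randomness and distinct identifiers from $\{1,\dots,(N^+)^3\}$, assigned in the worst case. The number of rounds is bounded over all enlargements of $W$.

Memory, message length and computation are unrestricted in both cases.

Decentralized SGD with medians, Krum, trimmed mean, clipping, sign exchange or IOS is anonymous when ties are broken by value. It remains so with momentum or with several aggregation rounds per step.

## III. The Concentration Constant and Our Proposal

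### A. Concentration Constant

For $\mu\in\mathbb R^N$, let $\bar\mu=\operatorname{avg}_n\mu_n$ and $\operatorname{dev}(\mu)=\operatorname{avg}_n|\mu_n-\bar\mu|$. A *load assignment* for $\mu$ consists of numbers $z_{nm}\ge0$ such that

$$z_{nm}+z_{mn}\ge w_{nm}|\mu_n-\mu_m|$$

on every honest link. The *load* of worker $n$ is $\ell_n=\sum_m z_{nm}$. In words, the two ends of each link share the variation of $\mu$ along it.

**Definition 3 (Concentration constant).** For $\theta\ge0$, let $\kappa_W(b,\theta)$ be the supremum of $\operatorname{dev}(\mu)$ over all $\mu\in[0,1]^N$ that have a load assignment with

$$\operatorname{avg}_n(\ell_n-b)_+\le\theta.$$

The concentration constant is $\kappa_W(b)=\kappa_W(b,0)$.

Thus $\kappa_W(b)$ measures how far a bounded function can spread when each worker carries at most $b$ of its variation. It is akin to the spread constant of [10], with loads in place of a Lipschitz condition. The parameter $\theta$ will account for finite running time.

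**Lemma 1 (Basic properties).**

(a) $\kappa_W(Cb)\le C\kappa_W(b)$ for $C\ge1$, and $\kappa_W(b,b/N)\le2\kappa_W(b)$.

(b) $4b/9\le\kappa_W(b)\le\kappa_W(b,\theta)\le2(b+\theta)/h$.

(c) Every enlargement $W^+$ satisfies
$$\tfrac14\kappa_W(b)\le\kappa_{W^+}(b)\le\kappa_{W^+}(b,b/N)\le624\,\kappa_W(b).$$

The proof is in Appendix D.

### B. Our Proposal: Iterative Inlier Scissor

IOS discards the neighbors that disagree the most. IIS instead repeatedly deactivates the workers that see *too little* disagreement. A worker stays active only while it sees much more disagreement than its Byzantine neighbors could have produced. Summed over the network, the progress made on honest links then outweighs the damage done on Byzantine ones.

**Algorithm 1: IIS on honest worker $n$**

*Input:* $g_n\in[-1,1]$ and $\theta\in(0,1]$. Set $I=\lceil\log_2(1/\theta)\rceil$, $T=\lceil1/(b^2\theta)\rceil$ and $y_n^0=0$.

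For $t=0,\dots,T-1$:

1. Send $y_n^t$ to all neighbors. Clip the received values $\tilde y_m$ to $[-2,2]$.
2. Regard all workers as active at stage $0$. For $i=1,\dots,I$, stay active at stage $i$ if and only if active at stage $i-1$ and
$$\sum_{m\text{ reported active at stage }i-1}w_{nm}|\tilde y_m-y_n^t|\ge44b.$$
Report the outcome of each stage to all neighbors.
3. Let $r_n$ be the last active stage and $\tau_n=2^{r_n-I}$. Compute $\tilde\tau_m$ in the same way from the reports of neighbor $m$.
4. Update
$$\Phi_n=\sum_m w_{nm}\min(\tau_n,\tilde\tau_m)\operatorname{sign}(\tilde y_m-y_n^t),$$
$$y_n^{t+1}=\operatorname{clip}_{[-2,2]}\big(y_n^t+b\theta(g_n-y_n^t)+b\,\Phi_n\big).$$

*Output:* $\hat g_n=\operatorname{clip}_{[-1,1]}\big(\frac1T\sum_{t<T}y_n^t\big)$.

On vectors, IIS is run on all coordinates in parallel. Sign exchange at a fixed rate comes from [4], [5], and step 2 is a weighted form of the peeling used to orient sparse graphs [11]. The new element is that peeling sets the exchange rates.

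### C. From Averaging to Optimization

Two difficulties remain. Coordinate-wise errors must not accumulate with the dimension. Moreover, IIS may fail at a different small set of workers in each iteration, so these workers must be able to rejoin the others from any distance. We handle both by encoding the messages.

For $a\in\mathbb R^J$, let $|a|_p=(\frac1J\sum_j|a_j|^p)^{1/p}$. Kashin's theorem [12] gives an absolute constant $c_0\in(0,1]$ and, for every $D$, a matrix $\Omega\in\mathbb R^{2D\times D}$ with

$$c_0\|u\|\le|\Omega u|_1\le|\Omega u|_2=\|u\|\qquad(u\in\mathbb R^D).\tag{2}$$

Put $\Lambda(a)=\Omega^\top a/(2Dc_0)$. By Cauchy–Schwarz, $\|\Lambda(a)\|\le|a|_2/c_0$. The convex set $\Lambda([-1,1]^{2D})$ has support function $|\Omega u|_1/c_0\ge\|u\|$, so it contains the unit ball. This is Kashin's representation [13], which was used for mean estimation in [14].

**Lemma 2 (Smooth error-correcting code).** There is an absolute constant $C_1\ge1$ with the following property. For every $R\ge1$ there are $M=O(D\log(2DR))$, a smooth map $\mathrm{Enc}:\mathbb R^D\to[-1,1]^M$ and a map $\mathrm{Dec}:[-1,1]^M\to\mathbb R^D$ such that

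$$|\mathrm{Enc}(u)-\mathrm{Enc}(v)-\nabla\mathrm{Enc}(v)(u-v)|_1\le\tfrac12\|u-v\|^2\quad\text{for all }u,v,\tag{3}$$

$$\min(1,\|\mathrm{Dec}(y)-v\|)\le C_1|y-\mathrm{Enc}(v)|_1\quad\text{for all }y\text{ and all }\|v\|\le R.\tag{4}$$

The construction, in Appendix D, combines Fourier features [15] with $\ell_1$ decoding [16].

**Algorithm 2: Decentralized SGD with IIS**

Set $G=3\delta_{\rm out}$, $R=2K$ and $u_n^0=0$. The model of worker $n$ is $x_n^k=\alpha G u_n^k$. For $k=0,\dots,K-1$:

1. Average $S\ge1$ stochastic gradients at $x_n^k$ to get $g_n$. Set $\psi_n=g_n/\max(G,\|g_n\|)$.
2. Choose $a_n\in[-1,1]^{2D}$ with $\Lambda(a_n)=\psi_n$. Run IIS on $a_n$ to get $\hat a_n$.
3. Set $u_n^{k+1/2}=u_n^k-\Lambda(\hat a_n)$.
4. Run IIS on $\mathrm{Enc}(u_n^{k+1/2})$ to get $y_n$. Set $u_n^{k+1}=\mathrm{Dec}(y_n)$.

The matrix $\Omega$, the code and the tie-breaking rules are fixed in advance, so the algorithm is anonymous.

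## IV. The Challenge: An Unavoidable Mixing Error

It is observed in [1] that a mixing matrix with stationary distribution $p$ leads the workers to minimize $\sum_np_nf_n$ instead of $f$. The concentration constant measures how far $p$ can move under a reversible perturbation of size $b$.

**Lemma 3 (Concentration and mixing error).** Consider the probability vectors $p$ with $\max_np_n\le2\min_np_n$ for which there are weights $\tilde w_{nm}\ge0$ satisfying

$$p_n\tilde w_{nm}=p_m\tilde w_{mn},\qquad\sum_{m\ne n}|\tilde w_{nm}-w_{nm}|\le b.\tag{5}$$

The supremum of $\sum_n|p_n-1/N|$ over these vectors lies between $\kappa_W(b)/2$ and $2\kappa_W(b)$.

*Proof.* Let $\mu\in[0,1]^N$ have loads at most $b$. By reducing the shares, we may write $z_{nm}=\sigma_{nm}w_{nm}|\mu_n-\mu_m|$ with $\sigma_{nm}\ge0$ and $\sigma_{nm}+\sigma_{mn}=1$. Define

$$\pi=1+\mu,\qquad p_n=\frac{\pi_n}{N\bar\pi},\qquad\tilde w_{nm}=w_{nm}\frac{\sigma_{nm}\pi_m+\sigma_{mn}\pi_n}{\pi_n}.\tag{6}$$

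Then $\pi_n\tilde w_{nm}$ is symmetric and $|\tilde w_{nm}-w_{nm}|\le z_{nm}$, which gives (5). Also $\sum_n|p_n-1/N|=\operatorname{dev}(\mu)/\bar\pi\ge\operatorname{dev}(\mu)/2$.

Conversely, given $p$, let $\pi=p/\min_np_n$. By (5), the numbers $z_{nm}=\pi_n|\tilde w_{nm}-w_{nm}|$ form a load assignment for $\pi-1$ with loads at most $2b$. Hence $\sum_n|p_n-1/N|\le\operatorname{dev}(\pi)\le2\kappa_W(b)$. ∎

The next theorem shows that Byzantine workers can make such a perturbation undetectable.

**Theorem 1 (Lower bound).** Let $W$ have rational entries, and let $F\ge\delta_{\rm out}^2/L$. For every local algorithm there are an enlargement of $W$, noiseless quadratic costs satisfying Assumptions 1–4, and an attack under which the learning error is at least

$$\kappa_W(b)\,\delta_{\rm out}/320.$$

All links of this enlargement have the same weight. If the algorithm is anonymous, each Byzantine message is a copy of an honest message sent to the same receiver.

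The proof is in Appendix A. It builds two enlargements, one with equal groups and one with group sizes proportional to $p$, and uses the Byzantine links to make them look alike. Both have symmetric doubly stochastic mixing matrices. The argument uses covering techniques from distributed computing [17]–[19]. Duplicating honest messages appears as an attack in [1], [20].

## V. Convergence and Learning Error

The next two theorems hold on every network satisfying (1) and under every attack. Write $\kappa=\kappa_W(b,\theta)$.

**Theorem 2 (Accuracy of IIS).** For inputs $g_n\in[-1,1]$ with honest average $\bar g$, the outputs of Algorithm 1 satisfy

$$\operatorname{avg}_n|\hat g_n-\bar g|\le124\,\kappa.$$

The proof is in Section VII.

**Theorem 3 (Convergence).** There is an absolute constant $C$ such that the following holds under Assumptions 1–4. Suppose that $C\kappa\delta_{\rm out}\le\gamma\le\delta_{\rm out}/4$, and run Algorithm 2 with

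$$\alpha\le\frac1{18L},\qquad S\ge\frac{4\delta_{\rm in}^2}{\gamma^2},\qquad K\ge\frac F{\alpha\gamma^2}.$$

Then there are reference models $\hat x^k$ such that

$$\operatorname{avg}_n\min\Big(1,\frac{\|x_n^k-\hat x^k\|}{3\alpha\delta_{\rm out}}\Big)\le C\kappa\quad\text{for every }k,\qquad\frac1K\sum_{k<K}\mathbb E\|\nabla f(\hat x^k)\|\le4\gamma.\tag{7}$$

The learning error is at most $5\gamma$.

The proof is in Appendix B. By (7), at each iteration all but a fraction $C\kappa$ of the honest workers lie within $3\alpha\delta_{\rm out}$ of a common model.

**Remark 1 (Cost).** With $\alpha=1/(18L)$, it suffices to run $\lceil18LF/\gamma^2\rceil$ iterations. Each takes $O(b^{-2}\theta^{-1}\log(2/\theta))$ rounds, with messages of $O(D\log(2DK))$ numbers. By Lemma 1(c), the choice $\theta=b/N$ gives $\kappa=O(\kappa_W(b))$ on every enlargement of $W$. The cost is then $O(Nb^{-3}\log(N/b))$ rounds per iteration, whatever the group sizes.

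When no set of honest workers is poorly connected, the exceptional workers can be eliminated.

**Theorem 4 (Consensus).** There is an absolute constant $c>0$ with the following property. In Theorem 3, suppose also that $b\le ch$ and $\theta\le b/N$. With $O(1/(b\theta))$ extra rounds per iteration, *every* honest worker can report a model within $3\alpha\delta_{\rm out}$ of $\hat x^k$.

The proof is in Appendix C. The disagreement measure of [1] is then at most $9\alpha^2\delta_{\rm out}^2$ for the reported models.

## VI. Guidelines for Designing Resilient Networks

**Corollary 1 (Optimal learning error).** Let $W$ have rational entries, $b\in(0,1]$ and $F\ge\delta_{\rm out}^2/L$. Then

$$\inf_{\text{local algorithms}}\ \ \sup_{\text{enlargements, costs, attacks}}\text{learning error}=\Theta\big(\kappa_W(b)\,\delta_{\rm out}\big),$$

where the costs satisfy Assumptions 1–4 and the constants are absolute. The upper bound is attained by an algorithm that is both anonymous and size-independent.

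*Proof.* The lower bound is Theorem 1. Put $\gamma=624C\kappa_W(b)\delta_{\rm out}$. If $\gamma\le\delta_{\rm out}/4$, apply Theorem 3 to the enlargement with $\theta=b/N$, using Lemma 1(c).

Otherwise $\kappa_W(b)$ exceeds an absolute constant, and we let each worker run SGD alone with step $1/L$. For a large enough batch, its gradient estimate differs from $\nabla f$ by at most $2\delta_{\rm out}^2$ in mean square. Smoothness then gives

$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(x_n^k)\|^2\le2\delta_{\rm out}^2+\frac{2LF}K.$$

Markov's inequality gives $\mathrm{Err}^k\le4\operatorname{avg}_n\|\nabla f(x_n^k)\|$, so the learning error is at most $8\delta_{\rm out}$ for large $K$. ∎

> **Guideline.** A local algorithm can reach learning error $O(\varepsilon\delta_{\rm out})$ on all enlargements of $W$ if and only if $\kappa_W(b)=O(\varepsilon)$. Topologies and weights should be chosen to make $\kappa_W(b)$ small.

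**Table I.** Orders of the spectral gap, edge expansion and concentration constant.

| Topology | $\lambda$ | $h$ | $\kappa_W(b)$ |
|---|---|---|---|
| Expander | $1$ | $1$ | $b$ |
| Torus of side $\ell$, fixed dimension | $\ell^{-2}$ | $\ell^{-1}$ | $\min(1,b\ell)$ |
| Complete binary tree | $N^{-1}$ | $N^{-1}$ | $\min(1,b\log N)$ |

**Example 1 (Expanders and tori).** Lemma 1(b) gives the first row of Table I and the upper bound in the second, where link weights are of constant order. For the lower bound on the torus, let $\mu$ be $\min(b,1/\ell)$ times the distance to a coordinate hyperplane. Hence, once $b\ell\ge1$, no local algorithm improves on training alone by more than a constant factor in the worst case.

**Example 2 (Hierarchies).** Consider a complete binary tree of depth $H$ with weights $1/4$. Loads at most $b$ force $|\mu_n-\mu_m|\le8b$ on every link, so $\kappa_W(b)=O(bH)$. For the lower bound, take $\mu_n=\frac12\pm\min(b,\frac1{2H})\operatorname{depth}(n)$, with opposite signs on the two subtrees of the root. A hierarchy of $N$ groups therefore tolerates Byzantine weight of order $1/\log N$. A condition of the form $b=O(\lambda)$, or even $b=O(h)$, allows only order $1/N$.

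## VII. Proof of Theorem 2

Fix a step $t$ and omit its index. Define the total exchange over honest links by

$$Q=\sum_{\{n,m\}\subseteq\mathcal N}w_{nm}\min(\tau_n,\tau_m)|y_n-y_m|.$$

**Upper bound of the rates.** Suppose that $r_n\ge1$. Worker $n$ passed the test at stage $r_n$, and its Byzantine neighbors contributed at most $4b$ to that test. Its honest neighbors active at stage $r_n-1$ therefore contributed at least $40b$. All of them have $\tau_m\ge\tau_n/2$, so

$$\sum_{m\in\mathcal N_n}w_{nm}\min(\tau_n,\tau_m)|y_n-y_m|\ge20b\tau_n.$$

Workers with $r_n=0$ have $\tau_n\le\theta$. Summing over $n$ counts each link at most twice and yields

$$b\sum_n\tau_n\le Q/10+bN\theta.\tag{8}$$

**Upper bound of the loads.** Assign the whole variation $w_{nm}|y_n-y_m|$ of each honest link to an endpoint with the smaller value of $r$. If $r_n<I$, then all links assigned to $n$ lead to workers active at stage $r_n$. Since $n$ failed the next test, $\ell_n<44b$. If $r_n=I$, then all links assigned to $n$ have $\tau=1$ at both ends. Therefore

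$$\sum_n(\ell_n-44b)_+\le Q.\tag{9}$$

**Energy inequality.** Fix $c\in[-2,2]$ and let $V^t=\frac12\operatorname{avg}_n(y_n^t-c)^2$. The two ends of an honest link receive opposite contributions in $\Phi$, and $|y_n-c|\le4$. Thus

$$\sum_n(y_n-c)\Phi_n\le-Q+4b\sum_n\tau_n.$$

Moreover, $|g_n-y_n|\le3$ and $\Phi_n^2\le\tau_n^2\le\tau_n$, and clipping does not increase the distance to $c$. Expanding the square and applying (8),

$$\begin{aligned}V^{t+1}&\le V^t-b\theta\operatorname{avg}_n(y_n-c)(y_n-g_n)+\frac bN\Big(-Q+5b\sum_n\tau_n\Big)+9b^2\theta^2\\&\le V^t-b\theta\operatorname{avg}_n(y_n-c)(y_n-g_n)-\frac{bQ}{2N}+14b^2\theta.\end{aligned}$$

Let $\hat y$ and $\hat Q$ be the time averages of $y^t$ and $Q$. Sum over $t$ and divide by $b\theta T$. Using $V^0\le2$, the choice of $T$, and convexity in $y$, we obtain

$$\operatorname{avg}_n(\hat y_n-c)(\hat y_n-g_n)+\frac{\hat Q}{2N\theta}\le16b\qquad\text{for every }c\in[-2,2].\tag{10}$$

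**Upper bound of the deviation.** Take $c=0$ in (10). Since $y(y-g_n)\ge-1/4$, we get $\hat Q/N\le33\theta$. The time average of the assignments in (9) is a load assignment for $\hat y$, and by convexity it satisfies $\operatorname{avg}_n(\ell_n-44b)_+\le33\theta$. Hence $(\hat y+2)/44$ is admissible in Definition 3, and

$$\operatorname{dev}(\hat y)\le44\kappa.$$

**Upper bound of the bias.** Let $Y=\operatorname{avg}_n\hat y_n$. The first term of (10) equals

$$(Y-c)(Y-\bar g)+\operatorname{avg}_n(\hat y_n-Y)^2-\operatorname{avg}_ng_n(\hat y_n-Y).$$

Consequently, $(Y-c)(Y-\bar g)\le16b+\operatorname{dev}(\hat y)$. Choose $c=-2$ if $Y\ge\bar g$, and $c=2$ otherwise. As $|\bar g|\le1$, the left side is then at least $|Y-\bar g|$. It follows that

$$\operatorname{avg}_n|\hat y_n-\bar g|\le16b+88\kappa\le124\kappa,$$

where we used $b\le9\kappa/4$ from Lemma 1(b). The final clipping does not increase the error. ∎

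## VIII. Conclusions

For local algorithms on the enlargements of a symmetric mixing matrix, the optimal learning error is of order $\kappa_W(b)\delta_{\rm out}$. It is a mixing error that double stochasticity does not remove, and IIS attains it. We have not optimized the constants or the number of communication rounds, and we have not tested IIS numerically. The optimal round complexity and the corresponding result for directed networks are not settled here.

## Appendix A: Proof of Theorem 1

Write $\kappa=\kappa_W(b)$. Shrink a nearly optimal function in Definition 3 slightly, and then perturb it and its shares. This gives rational $\mu\in[0,1]^N$ and rational $\sigma_{nm}$, with loads at most $b$ and $\operatorname{dev}(\mu)\ge\kappa/2$. Define $p$ and $\tilde w$ by (6). They are rational, $p_n\ge1/(2N)$, and $w_{nm}/2\le\tilde w_{nm}\le2w_{nm}$.

**Two networks.** Choose an even integer $d\ge12$ such that

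$$d^0_{nm}=dw_{nm},\qquad d^1_{nm}=d\tilde w_{nm}$$

are integers for all $n\ne m$. For large and suitably divisible $N^+$, set $|V_n^0|=N^+/N$ and $|V_n^1|=N^+p_n$. By symmetry of $W$ and by (5),

$$|V_n^j|\,d^j_{nm}=|V_m^j|\,d^j_{mn}\qquad(j=0,1).$$

In network $j$ we can therefore join $V_n^j$ and $V_m^j$ by a bipartite graph with degrees $d^j_{nm}$ and $d^j_{mn}$. Inside each group we place a $d$-regular graph.

Choose all these graphs independently and uniformly at random. We use two standard facts, each of which holds with probability tending to one as $N^+\to\infty$.

- For $d\ge12$, every set containing at most half of a random $d$-regular graph has at least $d/4$ outgoing edges per member [21].
- For any fixed radius, all but an $o(1)$ fraction of the balls of that radius are trees. Indeed, in the pairing model a given ball contains a cycle with probability $O(1/N^+)$, and the pairing is simple with probability bounded away from zero [22].

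Fix graphs with both properties. A worker in $V_n^j$ has *label* $n$. For each $m\ne n$, attach to it

$$\max(d^0_{nm},d^1_{nm})-d^j_{nm}$$

new Byzantine neighbors with label $m$. The number of neighbors of each label is now the same in both networks.

Give every link weight $1/(4d)$. The total weight at an honest worker is at most $3/4$. Its Byzantine weight is at most $b/4$ by (5). Its weight to another group lies in $[w_{nm}/8,w_{nm}/2]$, and each group has expansion at least $1/16$. Both networks are thus enlargements of $W$.

**Costs.** Let $s_n=\operatorname{sign}(\mu_n-\bar\mu)$. Workers with label $n$ have the noiseless cost

$$f_n(x)=\tfrac L2\|x\|^2-\tfrac12\delta_{\rm out}s_n[x]_1,$$

where $[x]_1$ is the first coordinate. Assumptions 1–4 hold in both networks. Since $\sum_n(p_n-1/N)s_n=\operatorname{dev}(\mu)/\bar\pi\ge\kappa/4$, the two global costs satisfy

$$\|\nabla f^0(x)\|+\|\nabla f^1(x)\|\ge\Delta:=\kappa\delta_{\rm out}/8\qquad\text{for every }x.\tag{11}$$

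**Anonymous algorithms.** A Byzantine worker with label $m$ copies the message that its honest neighbor receives from an honest worker with label $m$. By induction on the rounds, the record of a link depends only on the labels of its ends, and is the same in both networks. Hence all workers with label $n$, in both networks, hold one model $x_n^k$.

Let $\mathrm{Err}_j^k$ be the error in network $j$. At most a quarter of the labels have $\|\nabla f^0(x_n^k)\|>\mathrm{Err}_0^k$. The labels with $\|\nabla f^1(x_n^k)\|>\mathrm{Err}_1^k$ have $p$-measure at most $1/4$, so they make up at most half of the labels. Some label belongs to neither set, and (11) gives $\mathrm{Err}_0^k+\mathrm{Err}_1^k\ge\Delta$. One of the two learning errors is therefore at least $\Delta/2$.

**Size-independent algorithms.** Let $T_0$ bound the number of rounds. Consider the infinite labelled tree in which each vertex has the common numbers of neighbors of each label. Each Byzantine worker simulates, to depth $T_0+1$, the honest execution on the branch of this tree that lies behind its link.

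Give all real and simulated workers independent uniform identifiers and random orderings of their links. There are $O(N^+)$ such workers, so conditioning on distinct identifiers changes probabilities by $o(1)$. If the honest ball of radius $T_0+1$ around a worker with label $n$ is a tree, then its $k$-th model has, up to $o(1)$ in total variation, a law $\nu_n$ that is the same in both networks.

By (11), the two events $\{\|\nabla f^j(x)\|\ge\Delta/2\}$ have $\nu_n$-probabilities summing to at least one. Let $Z_j$ be the fraction of honest workers in network $j$ whose model lies in the $j$-th event. Since $p_n\ge1/(2N)$,

$$\mathbb EZ_0+2\,\mathbb EZ_1\ge1-o(1).$$

Let $q_j=\mathbb P(Z_j>1/4)$. As $\mathbb EZ_j\le1/4+q_j$, we have $q_0+q_1\ge1/10$ for large $N^+$. When $Z_j>1/4$, the error is at least $\Delta/2$. Thus

$$\mathbb E\,\mathrm{Err}_0^k+\mathbb E\,\mathrm{Err}_1^k\ge\Delta/20\qquad\text{for every }k.$$

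One of the two learning errors is at least $\Delta/40=\kappa\delta_{\rm out}/320$, and this remains true for some fixed choice of identifiers and orderings. ∎

## Appendix B: Proof of Theorem 3

Write $\delta=\delta_{\rm out}$ and $\varepsilon=124\kappa$. The hypothesis implies $\kappa\le1/(4C)$. By taking $C$ large, we may assume that $\varepsilon$ is smaller than any fixed absolute constant.

Consider a call of IIS on vectors, and let $e_n$ be the output of worker $n$ minus the average input. Its coordinates lie in $[-2,2]$, so Theorem 2 gives

$$\operatorname{avg}_n|e_n|_1\le\varepsilon,\qquad\operatorname{avg}_n|e_n|_2^2\le2\varepsilon,\qquad|\operatorname{avg}_ne_n|_2\le\varepsilon.\tag{12}$$

**Construction of the reference models.** Define the absolute constants

$$A=6C_1^2,\quad A'=4A+4/c_0^2,\quad B=C_1(1+A'),\quad B'=B+(1+2A)/c_0.$$

We construct points $v^k$, starting from $v^0=0$, such that $\|v^k\|\le2k$ and the distances $\rho_n^k=\min(1,\|u_n^k-v^k\|)$ satisfy

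$$\operatorname{avg}_n(\rho_n^k)^2\le A\varepsilon,\qquad\operatorname{avg}_n\rho_n^k\le B\varepsilon.\tag{13}$$

Assume this at iteration $k$. Let $\bar\psi=\operatorname{avg}_n\psi_n$ and $\omega_n=\Lambda(\hat a_n)-\bar\psi$. By (12) and the linearity of $\Lambda$,

$$\|\omega_n\|\le2/c_0,\qquad\operatorname{avg}_n\|\omega_n\|^2\le2\varepsilon/c_0^2,\qquad\|\operatorname{avg}_n\omega_n\|\le\varepsilon/c_0.$$

Let $\Gamma=\{n:\rho_n^k<1\}$. By (13), its complement has at most $A\varepsilon N$ members. Define

$$v'=v^k-\bar\psi,\qquad d_n=u_n^{k+1/2}-v'=(u_n^k-v^k)-\omega_n,$$

$$\zeta=\frac1N\sum_{n\in\Gamma}d_n,\qquad v^{k+1}=v'+\zeta.$$

The preceding bounds give

$$\|\zeta\|\le B\varepsilon+\frac\varepsilon{c_0}+\frac{2A\varepsilon}{c_0}=B'\varepsilon,\qquad\|\zeta\|^2\le\Xi:=\frac1N\sum_{n\in\Gamma}\|d_n\|^2\le\Big(2A+\frac4{c_0^2}\Big)\varepsilon.\tag{14}$$

For $B'\varepsilon\le1$, we have $\|v^{k+1}\|\le2(k+1)\le R$.

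Let $\bar E=\operatorname{avg}_n\mathrm{Enc}(u_n^{k+1/2})$. Apply (3) at $v'$ to the workers in $\Gamma$, and use boundedness of $\mathrm{Enc}$ for the others. This yields

$$|\bar E-\mathrm{Enc}(v')-\nabla\mathrm{Enc}(v')\zeta|_1\le\Xi/2+2A\varepsilon.$$

A second application of (3), to $v^{k+1}$, gives

$$|\bar E-\mathrm{Enc}(v^{k+1})|_1\le\Xi+2A\varepsilon\le A'\varepsilon.\tag{15}$$

By (4), $\rho_n^{k+1}\le C_1(|y_n-\bar E|_1+A'\varepsilon)$. With (12), and for $A'^2\varepsilon\le1$, we obtain

$$\operatorname{avg}_n\rho_n^{k+1}\le B\varepsilon,\qquad\operatorname{avg}_n(\rho_n^{k+1})^2\le2C_1^2(2\varepsilon+A'^2\varepsilon^2)\le A\varepsilon.$$

This completes the induction. With $\hat x^k=\alpha Gv^k$, it proves the first part of (7). The point $\hat x^k$ is determined before the samples of iteration $k$ are drawn.

**Descent.** Let $\Pi$ be the projection onto the ball of radius $G$, so that $G\psi_n=\Pi(g_n)$. Put $P=\operatorname{avg}_n\Pi(\nabla f_n(\hat x^k))$. Since $\Pi$ is nonexpansive and $L\alpha\le1$,

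$$\|\Pi(\nabla f_n(x_n^k))-\Pi(\nabla f_n(\hat x^k))\|\le2G\rho_n^k.$$

Together with (13) and (14), this gives $\hat x^{k+1}=\hat x^k-\alpha(P+r)$, where

$$\|r\|\le\operatorname{avg}_n\|g_n-\nabla f_n(x_n^k)\|+(2B+B')G\varepsilon.$$

For large $C$, the last term is at most $\gamma/2$. The choice of $S$ and Minkowski's inequality then give $\mathbb E_k\|r\|^2\le\gamma^2$, where $\mathbb E_k$ conditions on the past.

Let $t=\|\nabla f(\hat x^k)\|$. If $t\le2\delta$, no local gradient is clipped and $P=\nabla f(\hat x^k)$. If $t>2\delta$, then $\langle\nabla f,\nabla f_n\rangle\ge t^2/2$ and $\|\nabla f_n\|\le3t/2$ at $\hat x^k$, so $\Pi$ scales each local gradient by a factor of at least $2\delta/t$. In both cases,

$$\langle\nabla f(\hat x^k),P\rangle\ge t\min(t,\delta),\qquad\|P\|^2\le9t\min(t,\delta).$$

Smoothness and $\alpha\le1/(18L)$ now yield

$$\mathbb E_kf(\hat x^{k+1})\le f(\hat x^k)-\alpha\Big(\tfrac12t\min(t,\delta)-\gamma t-\tfrac1{18}\gamma^2\Big).$$

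We have $\frac12t\min(t,\delta)\ge2\gamma t-2\gamma^2$. For $t\le\delta$ this is $(t-2\gamma)^2\ge0$, and for $t>\delta$ it follows from $\gamma\le\delta/4$. The expression in parentheses is therefore at least $\gamma t-3\gamma^2$. Summing over $k$,

$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(\hat x^k)\|\le3\gamma+\frac F{\alpha K\gamma}\le4\gamma.$$

Finally, by (13) at least three quarters of the workers have $\rho_n^k\le4B\varepsilon<1$. For each of them,

$$\|\nabla f(x_n^k)-\nabla f(\hat x^k)\|\le4B\varepsilon L\alpha G\le\gamma.$$

The learning error is thus at most $5\gamma$. ∎

## Appendix C: Proof of Theorem 4

Let $\eta=1/(4C_1)$. After step 4 of Algorithm 2, each worker takes a copy of $y_n$ and applies to each coordinate the update

$$y_n\leftarrow\operatorname{clip}_{[-1,1]}\Big(y_n+\theta\sum_mw_{nm}\operatorname{sign}(\tilde y_m-y_n)\Big)$$

for $T'=\lceil\eta^2/(40b\theta)\rceil$ rounds. It then reports $\alpha G\,\mathrm{Dec}(y_n)$. The iterates of Algorithm 2 are unchanged.

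We have $h\le1$, and $\kappa\le4c$ by Lemma 1(b). For small $c$ we may therefore assume

$$\theta T'\le\frac{\eta^2}{20b},\qquad2\varepsilon\le\frac{\eta^2}4,\qquad C_1A'\varepsilon<\frac12,\qquad\frac{120b}{\eta^2}\le\frac h2.$$

Fix a coordinate, and let $e$ be that coordinate of $\bar E$. In the expansion of $\operatorname{avg}_n(y_n-e)^2$ over one round, the first-order contribution of the honest links is nonpositive. Each round thus increases this quantity by at most $4b\theta+\theta^2\le5b\theta$. It starts at no more than $2\varepsilon$, so it never exceeds $\eta^2/2$. Hence at most half of the workers have $y_n>e+\eta$ at any time.

Let a level $\beta$ decrease linearly from $2$ to $e+\eta$ during the $T'$ rounds. It drops by at most $3/T'\le\theta h/2$ per round. Put $\phi_n=(y_n-\beta)_+$. Its support contains at most half of the workers, so integrating over its level sets gives

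$$\sum_n\phi_n\sum_{m\in\mathcal N_n}w_{nm}\operatorname{sign}(y_m-y_n)=-\sum_{\{n,m\}\subseteq\mathcal N}w_{nm}|\phi_n-\phi_m|\le-h\sum_n\phi_n.$$

The function $\frac12(\cdot)_+^2$ is $1$-smooth, and clipping does not increase $\phi_n$. Therefore $\frac12\sum_n\phi_n^2$, which starts at zero, increases in each round by at most

$$\theta(-h+b+h/2)\sum_n\phi_n+2N\theta^2\le2N\theta^2.$$

Its final value is at most $2N\theta^2T'\le\eta^2/10$. Thus every worker ends with $y_n\le e+2\eta$. By symmetry, it also ends with $y_n\ge e-2\eta$.

By (4) and (15), every honest worker has

$$\min(1,\|\mathrm{Dec}(y_n)-v^{k+1}\|)\le C_1(2\eta+A'\varepsilon)<1.$$

Multiplying by $\alpha G$ proves the claim. ∎

## Appendix D: Useful Lemmas and Their Proofs

### A. Proof of Lemma 1

We repeatedly use the inequality $\operatorname{dev}(\mu)\le2\operatorname{avg}_n|\mu_n-a|$, valid for every real $a$.

(a) Divide $\mu$ and its load assignment by $C$. For the second claim, $\operatorname{avg}_n(\ell_n-b)_+\le b/N$ implies $\ell_n\le2b$ for every $n$.

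(b) Let $\mu$ be $b$ times the indicator of a set of $\lfloor N/2\rfloor$ workers. It has loads at most $b$ and deviation at least $4b/9$. For the upper bound, integrate over the level sets of $\mu$ on each side of a median. This gives

$$\operatorname{dev}(\mu)\le\frac2{hN}\sum_{\{n,m\}\subseteq\mathcal N}w_{nm}|\mu_n-\mu_m|\le\frac2h\operatorname{avg}_n\ell_n,\tag{16}$$

and $\operatorname{avg}_n\ell_n\le b+\theta$.

(c) Extend a function $\mu$ admissible for $\kappa_W(b)$ to be constant on groups, and split each link in the same proportions as in $W$. The loads remain at most $b$. Every group holds at least a fraction $1/(2N)$ of the workers, so the new deviation is at least $\operatorname{dev}(\mu)/4$.

Conversely, let $\mu$ be admissible for $\kappa_{W^+}(b,b/N)$, and let $\hat\mu_n$ be its mean on $V_n$. The total load of $V_n$ is at most $b|V_n|+bN^+/N\le3b|V_n|$. Applying (16) inside the group, the average of $|\mu-\hat\mu_n|$ over $V_n$ is at most $96b$.

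Let $Z_{nm}$ be the total share that $V_n$ takes from its links to $V_m$, and let $v=\min_n|V_n|$. All workers of $V_n$ have the same weight to $V_m$, and conversely. The triangle inequality therefore gives

$$Z_{nm}+Z_{mn}\ge\frac{v\,w_{nm}}8|\hat\mu_n-\hat\mu_m|.$$

So $8Z/v$ is a load assignment for $\hat\mu$ on $W$ with loads at most $48b$, and $\operatorname{dev}(\hat\mu)\le48\kappa_W(b)$. Every group holds at most a fraction $2/N$ of the workers. Hence, using (b),

$$\operatorname{dev}(\mu)\le2\big(96b+96\kappa_W(b)\big)\le624\kappa_W(b).\qquad∎$$

### B. Proof of Lemma 2

Let $R'=R\sqrt{2D}$. By (2), all coordinates of $\Omega v$ lie in $[-R',R']$ when $\|v\|\le R$.

**Frequencies.** We claim that there are $J=O(\log(2R'))$ numbers $\nu_i\in[0,1]$ such that

$$\varphi(t):=\frac1J\sum_i|\sin(\nu_it/2)|\ge\frac{\min(1,|t|)}{20}\qquad(|t|\le2R').\tag{17}$$

Draw the $\nu_i$ independently and uniformly. For $t\ge1$ and $x=t/2$, the expectation of $\varphi(t)$ is $\frac1x\int_0^x|\sin s|\,ds$. This is at least $2x/\pi^2$ for $x\le\pi$ and at least $1/\pi$ for $x\ge\pi$, so it exceeds $1/10$.

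By Hoeffding's inequality and a union bound, some choice has $\varphi\ge3/40$ on a grid of spacing $1/20$ in $[1,2R']$. Since $\varphi$ is $\frac12$-Lipschitz, $\varphi\ge1/20$ on the whole interval. On $[0,1]$, concavity gives $\varphi(t)\ge t\varphi(1)$. As $\varphi$ is even, (17) follows.

**Encoding.** Define

$$\chi(t)=(\cos\nu_it,\ \sin\nu_it)_{i\le J},\qquad\mathrm{Enc}(u)=\big(\chi([\Omega u]_j)\big)_{j\le2D}.$$

The second derivatives of the coordinates of $\chi$ are bounded by one, so Taylor's theorem and (2) give (3). The length of a chord of the unit circle gives $|\chi(t)-\chi(t')|_1\ge\varphi(t-t')$.

**Decoding.** For each block $y^{(j)}$ of $y$, choose $t_j\in[-R',R']$ minimizing $|y^{(j)}-\chi(t_j)|_1$. Let $\mathrm{Dec}(y)$ be a minimizer of $|\Omega u-t|_1$ over $u$.

Fix $v$ with $\|v\|\le R$. Put $e=|y-\mathrm{Enc}(v)|_1$ and $r=t-\Omega v$. The choice of $t_j$, the triangle inequality and (17) give

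$$\frac1{2D}\sum_j\min(1,|r_j|)\le40e.\tag{18}$$

Set $C_1=640/c_0^2$. If $e\ge1/C_1$, then (4) is trivial. Otherwise, by (18), the set $Z=\{j:|r_j|>1\}$ contains at most a fraction $c_0^2/16$ of the coordinates.

Let $\xi=\mathrm{Dec}(y)-v$, and let a subscript $Z$ or $Z^c$ denote setting the other coordinates to zero. Optimality gives $|\Omega\xi-r|_1\le|r|_1$. Applying the triangle inequality separately on $Z$ and $Z^c$,

$$|\Omega\xi|_1-2|(\Omega\xi)_Z|_1\le2|r_{Z^c}|_1\le80e.$$

By (2) and Cauchy–Schwarz, $|\Omega\xi|_1\ge c_0\|\xi\|$ and $|(\Omega\xi)_Z|_1\le c_0\|\xi\|/4$. Hence $\|\xi\|\le160e/c_0\le C_1e$, which proves (4). ∎
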